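# Conditional marginal regression when the conditioning set is large and partly chosen from the data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Conditional marginal regression selects, from $d$ candidates, the covariate that adds most to a given conditioning set. The law of the selected statistic is known for fixed dimensions, a prespecified conditioning set and, under the alternative, a unique best covariate. We give a finite-sample Gaussian approximation to the joint law of the selected covariates and the studentized coefficient at a given step of forward regression. The errors need only be uncorrelated with the covariates, and effects may be arbitrarily weak or tied. We assume a random sample, at least eight moments, eigenvalue bounds, and a nondegeneracy condition that a vanishing random perturbation can enforce. For subexponential data, $\log d$ and the number of steps may grow as a small power of the sample size $n$. If least squares is replaced by a $U$-statistic, one may also condition on a prespecified block with known eigenvalue bounds and dimension proportional to $n$; a normal block may have dimension slightly above $n$. Under the same conditions we obtain asymptotically exact confidence intervals for selected coefficients, an asymptotically exact maximum-type test, and a valid stopping rule.

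*Some key words:* Conditional marginal regression; Forward selection; Gaussian approximation; Model misspecification; Selective inference.

## 1. INTRODUCTION

A regression model is often built by starting from covariates that must be included and asking whether any other covariate improves the fit. Extending McKeague & Qian (2015), Tang et al. (2018) derived in their Theorem 1 the nonregular limit law of the statistic for the best additional covariate, and calibrated it by adaptive resampling. They required only that the errors be uncorrelated with the covariates. Their theory fixes all dimensions and the conditioning set, so it does not cover their use of the test in forward regression. Away from the null hypothesis it also needs a unique best covariate, and the resampling law depends on a local parameter that cannot be estimated consistently.

Later work has relaxed these restrictions separately. For many candidates, Hill (2023) calibrated a maximum-type test with $\log d=o(n^{1/7})$ and a fixed number of controls; see Hill (2026) for dependent data. Luedtke & van der Laan (2018) studied inference on the largest marginal correlation, and Belloni et al. (2024) approximated the law of a single maximizing index.

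For a large number $q$ of controls, Cattaneo et al. (2018) allowed $q$ proportional to $n$, but with approximately linear conditional means. Under uncorrelatedness alone, least squares can have bias of order $q/n$ (Chang et al., 2023). The widest range we found in the literature for that setting is $q\log^2n=o(n)$, obtained by Chang & Kuchibhotla (2026) for one prespecified contrast.

For data-chosen conditioning sets, Lee et al. (2016) and Tibshirani et al. (2016) constructed exact pivots under normal errors. Tibshirani et al. (2018) proved asymptotic validity for fixed $d$ and gave a high-dimensional counterexample. Andrews et al. (2024) also treated a fixed number of candidates. Tian & Taylor (2017) allowed growing dimension, with a fixed design, known variances and a condition that keeps the truncation interval from being too short. Other model-free methods give conservative simultaneous intervals (Kuchibhotla et al., 2020) or split the sample (Rinaldo et al., 2019).

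Our result goes beyond this work in three respects. First, it gives the law of the selected statistic after a growing number of selection steps among exponentially many candidates, without a local model or a unique maximizer. The key is a bound on the probability of a near tie that is only quadratic in the number of steps. Second, it validates a feasible pivot under misspecification, with no assumption on selection probabilities or truncation intervals. Third, both conclusions hold when one also conditions on a block of dimension comparable to $n$. The conditions are stated in § 2·3, and their cost is discussed in § 3.

## 2. INFERENCE AFTER CONDITIONAL MARGINAL SELECTION

### 2·1. *Conditional marginal regression*

We observe $n$ independent copies of $(Y,Z,X)\in\mathbb R\times\mathbb R^q\times\mathbb R^d$, whose law may depend on $n$, with
$$Y=Z^{\rm T}\alpha+X^{\rm T}\beta+\varepsilon,\qquad E(\varepsilon Z)=0,\quad E(\varepsilon X)=0 .$$
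An intercept counts as a covariate. A large block of prespecified covariates is placed in $Z$. A small one may instead be placed in a forced set $A_0\subset\{1,\ldots,d\}$, and $q=0$ is allowed.

Write $X_0=Y$. Let $U_j$ be the residual from the population regression of $X_j$ on $Z$, and let $\Psi_{jl}=E(U_jU_l)$. We regard $\Psi$ as the vector of entries $e=(j,l)\ne(0,0)$ with $0\le j\le l\le d$. For $A\subset\{1,\ldots,d\}$ and a candidate $j\notin A$, define
$$V_{j|A}=\Psi_{jj}-\Psi_{jA}\Psi_{AA}^{-1}\Psi_{Aj},\qquad 
\theta_{j|A}=\frac{\Psi_{0j}-\Psi_{0A}\Psi_{AA}^{-1}\Psi_{Aj}}{V_{j|A}},\qquad r_{j|A}=\theta_{j|A}V_{j|A}^{1/2}.$$
Thus $\theta_{j|A}$ is the coefficient of $X_j$ in the regression of $Y$ on $(Z,X_A,X_j)$. A hat denotes evaluation at the estimator $\hat\Psi$ of § 2·2, and $\nabla$ the gradient in $\Psi$.

At step $u$, forward regression chooses $j_u\notin A_{u-1}$ to maximize $|\hat r_{j|A_{u-1}}|$, records the sign $s_u$ of this score, and sets $A_u=A_{u-1}\cup\{j_u\}$. Undefined scores are set to zero, zero has sign $+1$, and ties go to the smallest index. The first step is the selection rule of Tang et al. (2018).

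Let $\hat\pi$ be the path after $t$ steps. For any path $\pi=(j_1,s_1,\ldots,j_t,s_t)$, put $\theta_\pi=\theta_{j_t|A_{t-1}}$ and define the margins
$$\Delta_{\pi m}=s_ur_{j_u|A_{u-1}}-s\,r_{j|A_{u-1}},\qquad m=(u,j,s),\quad u\le t,\quad j\notin A_u,\quad s=\pm1 .$$
The path $\pi$ is selected whenever all its estimated margins are positive.

### 2·2. *Estimation of the partial covariances*

For an integer $L\ge2$ and $e=(j,l)$, define a kernel of $L$ observations by
$$\mathcal H_e=X_{1j}X_{1l}-\sum_{r=2}^{L}X_{1j}Z_1^{\rm T}(I-Z_2Z_2^{\rm T})\cdots(I-Z_{r-1}Z_{r-1}^{\rm T})Z_rX_{rl}.$$
Let $\tilde\Psi_e$ be its average over ordered $L$-tuples of distinct observations. Let $\tilde\Psi_{ee'}$ be the average of $\mathcal H_e\mathcal H_{e'}$ over pairs of disjoint tuples, and put
$$\tilde\Gamma_{ee'}=n(\tilde\Psi_e\tilde\Psi_{e'}-\tilde\Psi_{ee'}).$$
Kernels of this form come from higher-order influence functions (Robins et al., 2008) and from Kong & Valiant (2018). The matrix $\tilde\Gamma$ is the usual unbiased variance estimator (Wang & Lindsay, 2014). When $q=0$, $\tilde\Psi$ consists of sample second moments, $\tilde\Gamma$ is the sample covariance matrix of the products, and the method is ordinary least squares.

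We allow an optional perturbation of size $\delta\in[0,1]$. Obtain $\hat\Psi$ by adding independent $N(0,\delta^2/n)$ variables to the entries $\tilde\Psi_{0j}$, and $\hat\Gamma$ by adding $\delta^2$ to the corresponding diagonal entries of $\tilde\Gamma$. Randomized selection was developed by Tian & Taylor (2018); here $\delta$ may be zero or tend to zero.

### 2·3. *Distribution of the selected statistic*

Let $\Omega=E(ZZ^{\rm T})$, $z=\Omega^{-1/2}Z$ and
$$\kappa=\max\{1,\ \|E(\|z\|^2zz^{\rm T})\|/n\}.$$
Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ will denote the $L^p$ norm. Let $\Gamma_0$ be the covariance matrix of the products $U_jU_l$, $(j,l)\neq(0,0)$. Let $\nu_j$ be the residual variance of $U_0U_j$ after linear regression on a constant and the other products. If $q=0$, take $\kappa=\chi=1$ below.

*Assumption* 1. For a multiple $p$ of 8, numbers $K,\chi\ge1$ and an integer $k$ with $|A_0|<k<d$:

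(i) $\|X_j\|_p\le K$ for $0\le j\le d$, and $\|u^{\rm T}z\|_p\le K$ for all unit vectors $u$;

(ii) the eigenvalues of $\Omega$ lie in $[1/\chi,1]$, and $L\ge2+\chi\log n$;

(iii) $\lambda_{\min}(\Psi_{AA})\ge1/K$ whenever $A\supset A_0$ and $|A|\le k$.

*Assumption* 2. For every candidate $j\notin A_0$, $\nu_j+\delta^2\ge K^{-2}$.

*Assumption* 3. We have $\Theta=pkKL\kappa^Ld^{1/p}\le n^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant.

All these quantities except $c_0$ may depend on $n$. Assumption 1(ii) means that bounds on the eigenvalues of $\Omega$ are known and $Z$ has been rescaled.

Assumption 2 holds automatically if $\delta\ge1/K$, and often holds with $\delta=0$. Indeed, suppose ${\rm var}(Y\mid Z,X)\ge\sigma_0^2$. Conditioning on $(Z,X)$ shows that $\nu_j$ is at least $\sigma_0^2$ times the mean squared residual of $X_j$ on all other covariates.

To interpret Assumption 3, suppose that the data are subexponential, so that we may take $p\asymp\log d$ and $K=O(p)$. Let $\chi$ be bounded and $L=2+\lceil\chi\log n\rceil$. Then $k$ and $\log d$ may grow as a small power of $n$. If $E(u^{\rm T}z)^4\le K_4$ for unit $u$, then $\kappa=1$ whenever $q\le n/K_4$. For normal $Z$, $\|E(\|z\|^2zz^{\rm T})\|\le q+2$, so Assumption 3 permits $q\le\{1+c_0/(2\chi)\}n$.

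Let $\Gamma_1$ be $n$ times the covariance matrix of the Hájek projection of $\tilde\Psi$, and put
$$\Gamma=n\,{\rm cov}(\hat\Psi)-\Gamma_1+\Gamma_0,\qquad G\sim N(0,\Gamma).$$
The difference $\Gamma_1-\Gamma_0$ is negligible, and is zero when $q=0$. Let $\pi^\circ$ be the path obtained by running forward regression on the Gaussian scores
$$r^\circ_{j|A}=n^{1/2}r_{j|A}+\nabla r_{j|A}^{\rm T}G .$$
The corresponding margins are $\Delta^\circ_{\pi m}=n^{1/2}\Delta_{\pi m}+\nabla\Delta_{\pi m}^{\rm T}G$. Throughout, $1\le t\le k-|A_0|$, and $c,C$ are positive absolute constants.

**PROPOSITION 1.** *Under Assumptions 1 and 2, the margins of $\pi^\circ$ are almost surely positive, and for every $\epsilon>0$,*
$${\rm pr}\Big(\min_m\Delta^\circ_{\pi^\circ m}<\epsilon\Big)\le Ck^2K^2\epsilon\{\log(dn)\}^{1/2}+1/n .$$

Near ties are therefore rare along the realized path, although there may be about $(2d)^t$ possible paths. Define $v_\pi=\nabla\theta_\pi^{\rm T}\Gamma\nabla\theta_\pi$, let $\hat v_\pi$ be its value at $(\hat\Psi,\hat\Gamma)$, and put
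$$R_n=n^{1/2}(\hat\theta_{\hat\pi}-\theta_{\hat\pi})/\hat v_{\hat\pi}^{1/2},\qquad R^\circ=\nabla\theta_{\pi^\circ}^{\rm T}G/v_{\pi^\circ}^{1/2}.$$
Statistics that are undefined may be assigned any value.

**THEOREM 1.** *Under Assumptions 1–3,*
$$\sum_\pi\sup_x\big|{\rm pr}(\hat\pi=\pi,\ R_n\le x)-{\rm pr}(\pi^\circ=\pi,\ R^\circ\le x)\big|\le n^{-c}.$$

Under our moment and nondegeneracy assumptions, this contains Theorem 1 of Tang et al. (2018). Take $q=\delta=0$, $t=1$ and $d$ fixed, and place their conditioning variables in $A_0$, which we suppress in the notation. If $\hat\jmath$ is the selected index and $k_n$ the population maximizer, their statistic is
$$(\hat V_{\hat\jmath}^{1/2}/\hat\sigma_{\hat\jmath})\{\hat v_{\hat\pi}^{1/2}R_n+n^{1/2}(\theta_{\hat\jmath}-\theta_{k_n})\},$$
where $\hat V_j$ and the residual variances $\hat\sigma_j^2$ are consistent. Under a nonlocal alternative with a unique maximizer, $\pi^\circ$ is asymptotically constant, which gives their normal limit. Under their local model, and in their notation, $n^{1/2}\theta_j=C_j^{\rm T}b_0/V_j$. The pairs $(r_j^\circ,\nabla\theta_j^{\rm T}G)$ then converge jointly to $[\{W_j(0)+C_j^{\rm T}b_0\}/V_j^{1/2},\,W_j(0)/V_j]$, which gives their nonregular limit.

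### 2·4. *Calibration*

The law in Theorem 1 depends on the unknown $n^{1/2}r_{j|A}$. We remove this dependence using the truncated normal construction of Lee et al. (2016). Let $\lambda_{\pi m}=\nabla\Delta_{\pi m}^{\rm T}\Gamma\nabla\theta_\pi/v_\pi^{1/2}$, with estimate $\hat\lambda_{\pi m}$, and put
$$\hat\tau_1=\max_m\Big(\frac{\hat\lambda_{\hat\pi m}}{n^{1/2}\hat\Delta_{\hat\pi m}}\Big)_+,\qquad 
\hat\tau_2=\max_m\Big(\frac{-\hat\lambda_{\hat\pi m}}{n^{1/2}\hat\Delta_{\hat\pi m}}\Big)_+ .$$
With $\Phi$ the standard normal distribution function and $1/0=\infty$, define
$$F(R,\tau_1,\tau_2)=\frac{\Phi(R)-\Phi(R-1/\tau_1)}{\Phi(R+1/\tau_2)-\Phi(R-1/\tau_1)},\qquad F_n=F(R_n,\hat\tau_1,\hat\tau_2).$$
The only unknown in $F_n$ is $\theta_{\hat\pi}$. For fixed $\gamma\in(0,1)$, let $\mathcal I_t$ be the interval of values of $\theta_{\hat\pi}$ for which $\gamma/2\le F_n\le1-\gamma/2$.

**THEOREM 2.** *Under Assumptions 1–3,*
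$$E\Big\{\sup_{0\le x\le1}|{\rm pr}(F_n\le x\mid\hat\pi)-x|\Big\}\le n^{-c}.$$
*Hence $E|{\rm pr}(\theta_{\hat\pi}\in\mathcal I_t\mid\hat\pi)-(1-\gamma)|\le2n^{-c}$. The length of $\mathcal I_t$ is $O_{\rm p}(\Theta^Cn^{-1/2})$.*

For the hypothesis $H_0$ that $\theta_{j|A_0}=0$ for all $j\notin A_0$, the maximum-type statistic $T_n=\max_{j\notin A_0}n^{1/2}|\hat r_{j|A_0}|$ can be calibrated directly. Let $\hat\Gamma^+$ be a positive semidefinite matrix nearest to $\hat\Gamma$ in the entrywise maximum norm. Given the data, draw $G^*\sim N(0,\hat\Gamma^+)$, and let $\hat c_\gamma$ be the upper $\gamma$ quantile of $\max_j|\nabla r_{j|A_0}(\hat\Psi)^{\rm T}G^*|$.

**THEOREM 3.** *Under Assumptions 1–3 and $H_0$, $|{\rm pr}(T_n>\hat c_\gamma)-\gamma|\le n^{-c}$. Under Assumptions 1–3, the power tends to one if $n^{1/2}\Theta^{-C}\max_j|r_{j|A_0}|\to\infty$.*

### 2·5. *A stopping rule for forward regression*

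Call a set $A$ adequate if $\theta_{j|A}=0$ for every $j\notin A$. At step $t\le k-|A_0|$, retain the selected covariate if $0\notin\mathcal I_t$, and otherwise stop. This form of rule and the error criterion below follow Fithian et al. (2015).

**COROLLARY 1.** *Under Assumptions 1–3, the probability that the rule adds a covariate to an adequate set is at most $\gamma+n^{-c}$.*

## 3. DISCUSSION

The exponents $c_0$ and $c$ are small and have not been optimized. For a single test with few controls, Hill (2023) gives a wider, explicit range of $d$. For one contrast, Chang & Kuchibhotla (2026) need only four moments and prove efficiency, which we do not study. Theorem 2 controls conditional coverage on average over paths, not on every rare path. The least squares version, $q=0$, is easy to compute, whereas direct evaluation for $q>0$ takes $n^{O(L)}$ operations per entry. We report no numerical experiments and do not treat the hybrid statistic of Tang et al. (2018).

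## APPENDIX

Constants may change from line to line. We use $\Theta\ge\max(8,\log n,\log d)$ and choose $c_0$ last, so that each $\Theta^C$ that occurs is below any required small power of $n$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $(n)_\ell=n!/(n-\ell)!$. Then $n^\ell\le2(n)_\ell$ for $\ell\le2L$. Assumption 1(i) gives $\|u^{\rm T}z\|_p\le K\|u\|$ for complex $u$ also, and $\big\|\,\|z\|\,\big\|_p\le Kq^{1/2}$. Taking a trace shows that $q\le n\kappa$.

### A·1. *Proof of Proposition 1*

The conditioning argument resembles the winner-gap bounds of Beier & Vöcking (2006). A hazard-rate comparison avoids a factor $d$.

By orthogonality of the Hoeffding decomposition, $\Gamma$ dominates the sum of $\Gamma_0$ and the perturbation covariance. Fix a candidate $j\notin A_0$ and condition on all entries of $G$ except $G_{0j}$. By Assumption 2, $G_{0j}$ is then an affine function of a standard normal variable $\zeta$, with slope at least $1/K$.

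Run the Gaussian forward regression with candidate $j$ deleted. This run does not involve $G_{0j}$. Denote its sets by $A_u^{-j}$ and its winning absolute scores by $M_u^{-j}$. Since $V_{j|A}\le K^2$, the score $r^\circ_{j|A_{u-1}^{-j}}$ is affine in $\zeta$ with slope at least $K^{-2}$. For given $u$ and $s$, let $x$ be the value of $s\zeta$ at which $s\,r^\circ_{j|A_{u-1}^{-j}}=M_u^{-j}$.

If $(u,j,s)$ indexes a margin of $\pi^\circ$, then $j$ has not been selected by step $u$, so the two runs agree up to that step. The margin is below $\epsilon$ only if $s\zeta\in(x-K^2\epsilon,x]$, and it is zero with probability zero. On the other hand, if $s\zeta>x$, then the full run selects $j$ at or before step $u$.

Put $B=1+\{2\log(2kdn)\}^{1/2}$ and $h=K^2\epsilon$. We may assume $hB\le1$, since otherwise the claim is trivial. If $x\le B$, the normal density on $[x-h,x]$ is at most $3\Phi'(x)\le3(1+B)\{1-\Phi(x)\}$. If $x>B$, the interval lies in $(B-1,\infty)$. Hence
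$${\rm pr}(x-h<s\zeta\le x)\le6hB\,{\rm pr}(j\text{ is selected by step }u)+(2kdn)^{-1}.$$
The selection probabilities sum over $j$ to at most $k$. Summing over $j$, $u$ and $s$ completes the proof. $\square$

### A·2. *Expansion of the estimator*

A *chain* is a tuple $\mathbf i=(i_1,\ldots,i_\ell)$ of distinct observation indices, with $1\le\ell\le L$. Put $\xi_i=z_iz_i^{\rm T}-I$. A *chain kernel* is $h(\mathbf i)=a_{i_1}b_{i_1}-E(ab)$ for $\ell=1$, and
$$h(\mathbf i)=\{a_{i_1}z_{i_1}-E(az)\}^{\rm T}J\xi_{i_2}J\cdots\xi_{i_{\ell-1}}J\{z_{i_\ell}b_{i_\ell}-E(zb)\}\qquad(\ell\ge2).$$
Here $J$ is a complex matrix with $\|J\|\le1$, and $a,b$ are complex functions of one observation with $\|a\|_p,\|b\|_p\le2K^2$. A chain kernel has mean zero in each argument.

**LEMMA A1.** *There are chain kernels $h_{e,\omega}$ and a complex measure $\mu$ of total variation at most $3L$ such that the variables*
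$$w_e(\mathbf i)=(-1)^{\ell-1}\frac{n^{1/2}}{(n)_\ell}\int h_{e,\omega}(\mathbf i)\,\mu({\rm d}\omega)$$
*are real, $n^{1/2}(\tilde\Psi_e-E\tilde\Psi_e)=\sum_{\mathbf i}w_e(\mathbf i)$, and*
$$\tilde\Gamma_{ee'}=\sum_{\mathbf i\cap\mathbf i'\ne\emptyset}w_e(\mathbf i)w_{e'}(\mathbf i')+\sum_{\mathbf i\cap\mathbf i'=\emptyset}\Big\{1-\frac{(n)_\ell(n)_{\ell'}}{(n)_{\ell+\ell'}}\Big\}w_e(\mathbf i)w_{e'}(\mathbf i').\tag{A1}$$
*Moreover, $\|E\tilde\Psi-\Psi\|_\infty+\|\Gamma_1-\Gamma_0\|_\infty\le\Theta^C/n$.*

*Proof.* Let $e=(j,l)$ and $\mathcal M=(X_jX_l,zX_j,zX_l,zz^{\rm T})$, with mean $(\psi_0,\eta_0,\eta_0',I)$. The statistic $\tilde\Psi_e$ is a symmetric multi-affine function of $\mathcal M_1,\ldots,\mathcal M_n$. When all arguments equal $(\psi,\eta,\eta',S)$, with $S$ near $I$, its value is
$$f=\psi-\eta^{\rm T}\Omega\sum_{r=0}^{L-2}(I-S\Omega)^r\eta'
=\psi-\eta^{\rm T}S^{-1}\eta'+\eta^{\rm T}S^{-1}(I-S\Omega)^{L-1}\eta'.\tag{A2}$$
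Let $f_\ell$ be any $\ell$-linear form representing the degree-$\ell$ Taylor term of $f$ at $E\mathcal M$. A symmetric multi-affine function is determined by its diagonal, so
$$\tilde\Psi_e=f(E\mathcal M)+\sum_{\mathbf i}(n)_\ell^{-1}f_\ell(\mathcal M_{i_1}-E\mathcal M,\ldots,\mathcal M_{i_\ell}-E\mathcal M).$$
The same argument applied to the product of two such polynomials expands $\tilde\Psi_{ee'}$ over disjoint pairs of chains, with weights $1/(n)_{\ell+\ell'}$. Subtraction gives (A1), once $f_\ell$ is identified.

To identify it, let $\mu({\rm d}\omega)={\rm d}\omega/\{2\pi{\rm i}\,\omega^L(1-\omega)\}$ on the circle $|\omega|=1-1/L$. Its total variation is at most $3L$. Put
$$J_\omega(S)=\omega\Omega\{I-\omega(I-S\Omega)\}^{-1}=\{S+(\omega^{-1}-1)\Omega^{-1}\}^{-1}.$$
Cauchy's formula gives $f=\int\{\psi-\eta^{\rm T}J_\omega(S)\eta'\}\mu({\rm d}\omega)$. The matrix $J=J_\omega(I)$ is symmetric and normal. Its eigenvalues are $\omega x/\{1-\omega(1-x)\}$ with $0<x\le1$, so $\|J\|\le1$.

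An increment $(\dot\psi,\dot\eta,\dot\eta',\dot S)$ changes the integrand by
$$\dot\psi-\eta_0^{\rm T}J\dot\eta'-\dot\eta^{\rm T}J\eta_0'+\eta_0^{\rm T}J\dot SJ\eta_0'
-\sum_{r\ge0}(-1)^r(\dot\eta-\dot SJ\eta_0)^{\rm T}J(\dot SJ)^r(\dot\eta'-\dot SJ\eta_0').$$
These terms give the chain kernels with $a=X_j-z^{\rm T}J\eta_0$ and $b=X_l-z^{\rm T}J\eta_0'$. The moment bounds hold because $\|\eta_0\|,\|\eta_0'\|\le K$. The integrals are real by conjugate symmetry.

Finally, $\psi-\eta^{\rm T}S^{-1}\eta'$ has value $\Psi_e$ at $E\mathcal M$, and derivative $U_jU_l-\Psi_e$ in direction $\mathcal M-E\mathcal M$. Since $\|I-\Omega\|^{L-2}\le1/n$, the last term of (A2) has modulus at most $K^2/n$ there. Its derivative is a sum of $L+2$ terms, each of $L^2$ norm at most $K^4/n$. This proves the last assertion. $\square$

### A·3. *A moment bound*

The counting below is in the tradition of Füredi & Komlós (1981). Graph counts for related statistics appear in Kong & Valiant (2018) and Liu et al. (2026).

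Consider $M$ chains with $N$ positions in total. The *multiplicity* of an index is the number of chains containing it. If some index has multiplicity one, the expected product of kernels is zero; otherwise we call the list a *configuration*.

An *edge* is an unordered pair of indices adjacent in a chain. It is *single* if it occurs in only one chain. Let $y$ be the number of single edges, and define
$$x=\sum_{\text{indices}}(\text{multiplicity}-2),\qquad g=\lceil(y-6x)_+/25\rceil,\qquad\Lambda=x+g .$$
Then $3x+y\le25\Lambda$.

**LEMMA A2.** *Let $M\le p/2$, and evaluate each of $w_{e_1},\ldots,w_{e_M}$ on the sample or on one of several independent copies of it. For every $\Lambda_0\ge0$,*
$$\sum_{\text{configurations}:\ \Lambda\ge\Lambda_0}\Big|E\prod_{r=1}^Mw_{e_r}(\mathbf i_r)\Big|\le\Theta^{CM}(\Theta^Cn^{-1/2})^{\Lambda_0}.$$

*Proof. Step 1: counting.* Call an index *regular* if it has multiplicity two, is interior to both its chains, and has the same two neighbours in both. Indices of higher multiplicity occupy at most $3x$ positions. An irregular index of multiplicity two either ends a chain or meets a single edge. The number $N_0$ of irregular positions therefore satisfies
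$$N_0\le3x+4M+4y\le4M+100\Lambda .$$
A maximal run of regular indices occurs in exactly two chains, in the same or reversed order, flanked in both by the same two irregular indices.

The pattern of equalities among positions is thus determined by the chain lengths, the irregular positions and the equalities among them, and the pairing and orientation of at most $N_0$ runs. As $N\le ML\le\Theta$, there are at most $\Theta^{C(M+\Lambda)}$ patterns with given $\Lambda$. Each is realized by at most $n^{(N-x)/2}$ configurations.

We shall show that, for arbitrary chain kernels,
$$\Big|E\prod_rh_r(\mathbf i_r)\Big|\le(2K)^{CN_0}(n\kappa)^{(N-M-g)/2}.\tag{A3}$$
Passing from $h$ to $w$ multiplies this by at most $(6L)^Mn^{M/2-N}$. The powers of $n$ then combine to $n^{-\Lambda/2}$, and $\kappa^N\le\Theta^M$. Summing a geometric series over $\Lambda$ proves the lemma.

*Step 2: regular indices.* At each irregular position, write the centring term as an expectation over a fresh observation. This gives a signed sum of $2^{N_0}$ expectations. In each, two positions carry the same observation only if they have the same index.

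The integrand is a product of scalars $a,b$ and of *links* between successive irregular positions in a chain. A link is *short*, of the form $z^{\rm T}J\tilde z$, or *long*, of the form $z^{\rm T}J\xi J\cdots\xi J\tilde z$ with $\ell_0\ge1$ factors $\xi$. Long links occur in pairs, and their regular observations occur nowhere else. We have
$$E\|\xi u\|^2\le n\kappa\|u\|^2,\qquad E|u^{\rm T}\xi u'|^2\le K^4\|u\|^2\|u'\|^2.$$
By the Cauchy–Schwarz inequality, integrating out the regular observations replaces each pair by a function of its four end observations. This function is bounded by $K^4(n\kappa)^{\ell_0-1}$ times the product of the four norms $\|z\|$.

*Step 3: separated single edges.* Every single edge is a short link. At least $y-6x$ of them have both ends of multiplicity two; call these *eligible*.

No second link joins the ends of an eligible edge. A second short link would contradict singleness. A long link would occur in both chains through those ends, including the chain in which they are adjacent.

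An index of multiplicity two meets at most four links. Choose an eligible edge, and discard the eligible edges meeting any of the at most six other indices linked to its ends. This removes at most 25 eligible edges, counting the chosen one. Repeating, we obtain $g$ disjoint edges such that no other link joins two of their $2g$ ends.

*Step 4: integration.* The positions of the chosen edges carry $2g$ distinct observations, and every other factor involves at most one of them. Given all remaining observations, the expectation over these therefore factorizes. A chosen edge contributes $E(zP)^{\rm T}J\,E(\tilde z\tilde P)$, where $P$ and $\tilde P$ collect the other factors at its two ends. We bound it using
$$\|E(zP)\|\le\sup_{\|u\|=1}E(|u^{\rm T}z|\,|P|).$$
Apply Hölder's inequality to these observations, and then to the remaining ones in turn. Each observation occurs in at most $2M\le p$ factors of the forms $|a|$, $|b|$, $|u^{\rm T}z|$ and $\|z\|$.

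Apart from powers of $2K$, the costs are as follows. A chosen edge costs 1. Any other short link costs $q^{1/2}$, since integrating one end leaves the norm of the other. A pair of long links, comprising $2(\ell_0+1)$ edges, costs $(n\kappa)^{\ell_0-1}q^2$. There are $N-M$ edges counted with repetition, and $q\le n\kappa$, so (A3) follows. $\square$

### A·4. *Gaussian approximation*

Let $W=n^{1/2}(\hat\Psi-\Psi)$. For a smooth function $\varphi$, let $[\varphi]$ be the supremum of the sum of the absolute values of all its partial derivatives of orders one to three. The next proof uses Stein's method in a form related to Chatterjee (2008).

**LEMMA A3.** *We have $E\|W\|_\infty+\|\Gamma\|_\infty\le\Theta^C$, and*
$$E\|\hat\Gamma-\Gamma\|_\infty\le\Theta^Cn^{-1/50},\qquad|E\varphi(W)-E\varphi(G)|\le[\varphi]\,\Theta^Cn^{-1/50}.$$

*Proof.* Put $r=p/4$, which is even. Taking a maximum over at most $(d+1)^4$ variables multiplies an $L^r$ bound by at most $\Theta^C$. Lemmas A1 and A2, with $\Lambda_0=0$, thus give the first assertion.

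Consider
$$Q=\sum_{\mathbf i\cap\mathbf i'\ne\emptyset}c(\mathbf i,\mathbf i')w_e(\mathbf i)w_{e'}(\mathbf i'),\qquad|c(\mathbf i,\mathbf i')|\le1,$$
with nonrandom coefficients. Expand $E(Q-EQ)^r$ over $r$ pairs of chains. By centring, a term vanishes if some pair is disjoint from all other pairs.

In a nonvanishing term, each pair contains a single edge or an index of multiplicity at least three. Otherwise, a common index of the pair lies in those two chains only, and its neighbours must also be common. By induction the two chains have the same indices and meet no other chain, a contradiction. Hence $r\le3x+y\le25\Lambda$.

Write each centring constant as an expectation over an independent copy of the sample, and apply Lemma A2 to the resulting $2^r$ sums. This gives
$$\|Q-EQ\|_r\le\Theta^Cn^{-1/50}.\tag{A4}$$
The first sum in (A1) has this form and has mean $n\,{\rm cov}(\tilde\Psi_e,\tilde\Psi_{e'})$. The second has coefficients $O(L^2/n)$, so its $L^r$ norm is at most $\Theta^C/n$ by Lemma A2. With Lemma A1, this proves the bound for $\hat\Gamma$.

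Next let $w=(w_e)$, $\tilde W=\sum_{\mathbf i}w(\mathbf i)$, and
$$D_i=\sum_{\mathbf i\ni i}w(\mathbf i),\qquad\bar D_i=\sum_{\mathbf i\ni i}w(\mathbf i)/\ell,\qquad\mathcal Q=\sum_i\bar D_iD_i^{\rm T}.$$
Then $\tilde W=\sum_i\bar D_i$, the vector $\tilde W-D_i$ does not involve observation $i$, and $\bar D_i$ has mean zero given the other observations. The entries of $\mathcal Q$ satisfy (A4), with $c(\mathbf i,\mathbf i')=|\mathbf i\cap\mathbf i'|/\ell$. Also $E\mathcal Q={\rm cov}(\tilde W)$, since chains with different index sets are uncorrelated.

For $M=p/2$, the sum $\sum_iE(D_{ie}^M)$ involves configurations in which all $M$ chains share an index, each counted at most $L$ times. These have $\Lambda\ge M-2$. Lemma A2 and exchangeability give $\|D_{ie}\|_M\le\Theta^Cn^{-1/2}$, and likewise for $\bar D_{ie}$.

Let $\Gamma^\dagger$ be $\Gamma$ without the perturbation covariance. Take $\tilde G\sim N(0,\Gamma^\dagger)$ independent of the data, and set $W_s=s^{1/2}\tilde W+(1-s)^{1/2}\tilde G$. Gaussian integration by parts gives
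$$\frac{\rm d}{{\rm d}s}E\varphi(W_s)=\tfrac12E\big[s^{-1/2}\tilde W^{\rm T}\nabla\varphi(W_s)-{\rm tr}\{\Gamma^\dagger\nabla^2\varphi(W_s)\}\big].\tag{A5}$$
Since $E\{\bar D_i^{\rm T}\nabla\varphi(W_s-s^{1/2}D_i)\}=0$, Taylor expansion bounds the modulus of (A5) by
$$[\varphi]\Big\{E\|\mathcal Q-\Gamma^\dagger\|_\infty+\sum_iE(\|\bar D_i\|_\infty\|D_i\|_\infty^2)\Big\}\le[\varphi]\,\Theta^Cn^{-1/50}.$$
Adding the same independent perturbation to $\tilde W$ and $\tilde G$ preserves this bound. The bias contributes at most $[\varphi]\Theta^Cn^{-1/2}$. $\square$

### A·5. *Passing the approximation through the selection*

For a vector $w$ indexed like $\Psi$, define
$$\Delta_{\pi m}(w)=n^{1/2}\Delta_{\pi m}+\nabla\Delta_{\pi m}^{\rm T}w,\qquad R_\pi(w)=\nabla\theta_\pi^{\rm T}w/v_\pi^{1/2}.$$
Let $\tau_1^\circ$ and $\tau_2^\circ$ be the maxima over $m$ of $(\lambda_{\pi^\circ m}/\Delta^\circ_{\pi^\circ m})_+$ and $(-\lambda_{\pi^\circ m}/\Delta^\circ_{\pi^\circ m})_+$.

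**LEMMA A4.** *Let $0<\epsilon<1/3$. For each path let $H_\pi:\mathbb R^3\to[0,1]$ have Lipschitz constant at most $1/\epsilon$ in the maximum norm. Then*
$$|EH_{\hat\pi}(R_n,\hat\tau_1,\hat\tau_2)-EH_{\pi^\circ}(R^\circ,\tau_1^\circ,\tau_2^\circ)|\le\varrho(\epsilon),\qquad\varrho(\epsilon)=\Theta^C\epsilon+(\Theta/\epsilon)^Cn^{-1/200}.$$

*Proof.* Within entrywise distance $1/(2kK)$ of $\Psi$, the matrices in Assumption 1(iii) have eigenvalues at least $1/(2K)$. On this set, the absolute first and second partial derivatives of each $r_{j|A}$ and $\theta_{j|A}$ that we use sum to at most $\Theta^C$. Since $\partial\theta_{j|A}/\partial\Psi_{0j}\ge K^{-2}$, Assumption 2 gives $v_\pi\ge K^{-6}$. Also $v_\pi,|\lambda_{\pi m}|\le\Theta^C$.

By Lemma A3, the event
$$\mathcal E=\{\|W\|_\infty\le n^{1/200},\ \|\hat\Gamma-\Gamma\|_\infty\le n^{-1/100}\}$$
fails with probability at most $\Theta^Cn^{-1/200}$. On $\mathcal E$, Taylor expansion gives, for all $\pi$ and $m$,
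$$|n^{1/2}\hat\Delta_{\pi m}-\Delta_{\pi m}(W)|+|\hat\lambda_{\pi m}-\lambda_{\pi m}|+\Big|\frac{n^{1/2}(\hat\theta_\pi-\theta_\pi)}{\hat v_\pi^{1/2}}-R_\pi(W)\Big|\le\Theta^Cn^{-1/200}.\tag{A6}$$

We now build a single smooth function that covers all paths. As in Chernozhukov et al. (2017), use the smooth maximum ${\rm smax}(x)=b^{-1}\log\sum_m\exp(bx_m)$, with $b=\epsilon^{-2}\log(3kd)$. For at most $3kd$ arguments it exceeds the maximum by at most $\epsilon^2$, and $[{\rm smax}]\le Cb^2$.

Fix a smooth $\varpi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Let $\iota$ be smooth, equal to $1/x$ for $x\ge\epsilon$, with $[\iota]\le C\epsilon^{-4}$. Let $\bar H_\pi$ be a mollification of $H_\pi$ at scale $\epsilon^2$. Define
$$\varphi(w)=\sum_\pi\varpi\big[-\epsilon^{-1}{\rm smax}_m\{-\Delta_{\pi m}(w)\}\big]\ \bar H_\pi\{R_\pi(w),\tau_{\pi1}(w),\tau_{\pi2}(w)\},$$
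where $\tau_{\pi1}(w)$ is the smooth maximum of 0 and the numbers $\lambda_{\pi m}\iota\{\Delta_{\pi m}(w)\}$, and $\tau_{\pi2}(w)$ uses $-\lambda_{\pi m}$ instead.

The term for $\pi$ is supported in $\{w:\min_m\Delta_{\pi m}(w)\ge\epsilon\}$. These closed sets are disjoint, as one sees at the first step where two paths differ. The chain rule therefore gives $[\varphi]\le(\Theta/\epsilon)^C$, with no factor for the number of paths.

Let $\mathcal G$ be the set of $w$ for which some path has all margins at least $3\epsilon$. Proposition 1 gives ${\rm pr}(G\notin\mathcal G)\le\varrho(\epsilon)$. Apply Lemma A3 to $\varphi$ with $H_\pi\equiv1$ and $3\epsilon$ in place of $\epsilon$. This gives ${\rm pr}(W\notin\mathcal G)\le\varrho(\epsilon)$, after increasing $C$.

If $G\in\mathcal G$, then $\varphi(G)$ is within $2\epsilon$ of $H_{\pi^\circ}(R^\circ,\tau_1^\circ,\tau_2^\circ)$. We may assume that the right side of (A6) is below $\epsilon$, since otherwise the lemma is trivial. On $\mathcal E\cap\{W\in\mathcal G\}$, the path with large margins is then $\hat\pi$. By (A6), $\varphi(W)$ is within $2\epsilon+(\Theta/\epsilon)^Cn^{-1/200}$ of $H_{\hat\pi}(R_n,\hat\tau_1,\hat\tau_2)$. A second application of Lemma A3 completes the proof. $\square$

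### A·6. *Proofs of Theorems 1 and 2*

For fixed $\pi$, $R_\pi(G)$ is standard normal and independent of the variables $\Delta^\circ_{\pi m}-\lambda_{\pi m}R_\pi(G)$. Given these variables and $\pi^\circ=\pi$, the law of $R^\circ$ is standard normal truncated to $[R^\circ-1/\tau_1^\circ,\,R^\circ+1/\tau_2^\circ]$, whose endpoints are fixed by the conditioning. Hence $F(R^\circ,\tau_1^\circ,\tau_2^\circ)$ is uniform and independent of $\pi^\circ$; this is the argument of Lee et al. (2016).

Write
$$\mathcal J(R,\tau)=\int_0^{1/\tau}\exp(Ry-y^2/2)\,{\rm d}y,\qquad F=\frac{\mathcal J(R,\tau_1)}{\mathcal J(R,\tau_1)+\mathcal J(-R,\tau_2)}.$$
The conditional density at $R^\circ$ is the reciprocal of the last denominator.

Put $B=[2\log\{n(2d)^k\}]^{1/2}\le\Theta^C$. A union bound gives ${\rm pr}(|R^\circ|>B)\le1/n$. Choose $\epsilon=n^{-c_1}$, with $c_1$ small enough that $\varrho(\epsilon)\le\Theta^C\epsilon$.

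*Proof of Theorem 1.* If $|R^\circ|\le B$ and all margins of $\pi^\circ$ are at least $\epsilon^{1/2}$, the conditional density at $R^\circ$ is at most $C\max(\tau_1^\circ,B)\le\Theta^C\epsilon^{-1/2}$. With Proposition 1, this gives, for arbitrary thresholds $x_\pi$,
$${\rm pr}(|R^\circ-x_{\pi^\circ}|\le\epsilon)\le\Theta^C\epsilon^{1/2}.$$
For any set $\Pi$ of paths, sandwich the indicator of $\{\pi\in\Pi,\ R\le x_\pi\}$ between ramps of width $\epsilon$, and apply Lemma A4. We obtain
$$\Big|\sum_{\pi\in\Pi}\{{\rm pr}(\hat\pi=\pi,R_n\le x_\pi)-{\rm pr}(\pi^\circ=\pi,R^\circ\le x_\pi)\}\Big|\le\Theta^C\epsilon^{1/2}.$$
Let each $x_\pi$ nearly attain its supremum, and split the paths by the sign of the difference. The theorem follows for small $c_0$. $\square$

*Proof of Theorem 2.* The derivative $\partial_R\log\mathcal J$ is a truncated normal mean and lies in $[0,1+|R|]$. With $f(y)=\exp(Ry-y^2/2)$,
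$$y^2f(y)=\int_0^y\{2x+x^2(R-x)\}f(x)\,{\rm d}x\le C(1+|R|)^3\int_0^yf(x)\,{\rm d}x .$$
Thus $|\partial_\tau\log\mathcal J|\le C(1+|R|)^3$. It follows that $F$ has Lipschitz constant at most $\Theta^C$ on $[-B-1,B+1]\times[0,\infty)^2$.

Extend this restriction of $F$ to $\mathbb R^3$ by clipping its arguments. By Lemma A4, clipping changes $R_n$ with probability at most $\Theta^C\epsilon$. Composing the extension with a ramp of width $\Theta^C\epsilon$ gives a function to which Lemma A4 applies. Uniformity of the Gaussian pivot and the same splitting of paths yield
$$\sum_\pi\sup_x|{\rm pr}(\hat\pi=\pi,F_n\le x)-x\,{\rm pr}(\pi^\circ=\pi)|\le\Theta^C\epsilon .$$
Taking $x=1$ lets us replace $\pi^\circ$ by $\hat\pi$. This proves the first assertion, and the coverage statement follows.

The function $F$ increases in $R$, so $\mathcal I_t$ is an interval. For $R\ge1$, $\mathcal J(-R,\tau_2)\le1/R$ and $\mathcal J(R,\tau_1)\ge\min(1,1/\tau_1)$. Hence $1-F\le\max(1,\tau_1)/R$, and there is a symmetric bound for $R\le-1$. The length of $\mathcal I_t$ is therefore at most
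$$4\gamma^{-1}\max(1,\hat\tau_1,\hat\tau_2)(\hat v_{\hat\pi}/n)^{1/2}.$$
By the proof of Lemma A4, $\hat\tau_1,\hat\tau_2\le\Theta^C/\epsilon'$ and $\hat v_{\hat\pi}\le\Theta^C$, except with probability $C\varrho(\epsilon')$. Taking $\epsilon'$ to be an arbitrarily small fixed multiple of $\Theta^{-C}$ gives the stated order. $\square$

### A·7. *Proofs of Theorem 3 and Corollary 1*

*Proof of Theorem 3.* We use Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1). The maximum of $m\ge2$ jointly normal centred variables, with variances at least $\sigma^2$, lies in any interval of length $\epsilon$ with probability at most $C\epsilon(\log m)^{1/2}/\sigma$. This applies to $T^\circ=\max_j|\nabla r_{j|A_0}^{\rm T}G|$ with $\sigma=K^{-2}$.

Under $H_0$ and on $\mathcal E$, $T_n$ is within $\Theta^Cn^{-1/200}$ of $\max_j|\nabla r_{j|A_0}^{\rm T}W|$. Apply Lemma A3 to the functions
$$w\mapsto\varpi\big[\{{\rm smax}_{j,\pm}(\pm\nabla r_{j|A_0}^{\rm T}w)-x\}/\epsilon\big],$$
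with $\epsilon$ as in § A·6. The Kolmogorov distance between $T_n$ and $T^\circ$ is then at most $\Theta^C\epsilon$.

On $\mathcal E$, the conditional covariances of the variables $\nabla r_{j|A_0}(\hat\Psi)^{\rm T}G^*$ are within $\Theta^Cn^{-1/100}$ of those of $\nabla r_{j|A_0}^{\rm T}G$. Interpolating as in (A5), now with integration by parts in both vectors, gives the same Kolmogorov bound for the resampled maximum. Thus, on $\mathcal E$, the continuous distribution function of $T^\circ$ at $\hat c_\gamma$ is within $\Theta^C\epsilon$ of $1-\gamma$. The size bound follows.

Under any alternative, on $\mathcal E$ we have $\hat c_\gamma=O(\Theta^C)$ and $T_n\ge n^{1/2}\max_j|r_{j|A_0}|-\Theta^C\|W\|_\infty$. Lemma A3 gives the power statement. $\square$

*Proof of Corollary 1.* In the unstopped run, let $t^*$ be the first step whose conditioning set is adequate. An error requires $0\notin\mathcal I_{t^*}$. The event $\{t^*=t\}$ is determined by the path of length $t$, and on it $\theta_{\hat\pi}=0$. By Theorem 2, the error probability is at most
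$$\sum_t\{\gamma\,{\rm pr}(t^*=t)+2n^{-c}\}\le\gamma+2kn^{-c}.$$
Since $k\le n^{c_0}$, the result follows after decreasing $c$. $\square$
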